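\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\renewcommand{\thesubsubsection}{\arabic{subsubsection})}
\newcommand{\F}{\mathcal F}

\title{\bf Error Analysis for the Particle Filter in High Dimension:\\ An Optimal Normal Approximation, Uniform in Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The difference between the particle filter estimate and the conditional mean is known to be asymptotically normal when the state dimension $n$ and the terminal time $T$ are fixed and the number of particles $m$ grows. We give a finite-sample version in which $n$ and $T$ are arbitrary. For a filter with bounded weights and states that forgets its past, the normal approximation over all rectangles has error at most $C(\log en)^{3/2}/\sqrt m$. The constant does not depend on $n$ or $T$, the covariance matrix may be singular, and the rate cannot be improved. For fixed $T$, no forgetting is needed and unbounded states are allowed at a logarithmic cost. The bound gives simultaneous confidence intervals for all $n$ components from a fixed number of runs.
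\end{abstract}

\section{INTRODUCTION}

This paper determines how accurate the normal approximation to the error of the particle filter (PF) is when the state has many components and the filter runs for a long time. We obtain the optimal dependence on the number of particles and on the dimension, with a constant that does not grow with time.

The PF \cite{GSS} replaces the posterior distribution in a state-space model by $m$ weighted particles. Its error splits as
\begin{equation}\label{split}
\hat x_T-x_T=(\hat x_T-E[x_T|z_{1:T}])+(E[x_T|z_{1:T}]-x_T),
\end{equation}
and only the first term depends on the algorithm. Liu, Wei and Spall \cite{LWS}, following \cite{CL}, showed that $\sqrt m$ times this term tends to a multivariate normal law. Other central limit theorems are in \cite{DG99,Ch,DM}, and a functional version is in \cite{DL}. These results fix the model and the terminal time $T$, and do not say how large $m$ must be.

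The closest quantitative result is Ref.~\cite{DT}. It gives the rate $m^{-1/2}$ for one bounded scalar function at a fixed time, when the weights are bounded above and away from zero. Refs.~\cite{DG01,Wh,DMO} bound moments or asymptotic variances of the error uniformly in time, but not its distance from normality.

For sums of \emph{independent} vectors, Ref.~\cite{CCK} showed that the normal approximation over rectangles depends on the dimension only through its logarithm. Rates at or near $m^{-1/2}$ for arbitrary covariance matrices were reached recently in \cite{AL,LM}, and the sharp bound in \cite{CCKK,Opt}. We use that bound as a tool. Martingales are studied in \cite{SS}.

The PF error is close to a martingale, but its conditional covariance is random, with entries that fluctuate by $m^{-1/2}$. At a singular covariance matrix, changing the entries by $\epsilon$ can change the probability of a rectangle by order $\sqrt\epsilon$, as two equal coordinates show. An argument based on entrywise covariance errors therefore stops at $m^{-1/4}$.

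In this paper we prove the rate $(\log en)^{3/2}/\sqrt m$ in dimension $n$, uniformly in $T$ and for any covariance matrix. Normality thus holds when $\log n=o(m^{1/3})$, however long the filter runs. To our knowledge no bound of this kind was available for the PF, even for fixed $T$. The main new step is Lemma 4. It rewrites the random covariance as the covariance of small bounded noises attached to the current particles, so that the bound for independent vectors can be used at each time step, with summable errors.

Section II describes the model and the filter. Section III states and proves the theorem. Section IV gives examples, one of which shows that the rate is optimal, and Section V concludes.

\section{Problem Statement and Particle Filter}

\subsection{Discrete-Time State-Space Model}

The states and measurements satisfy
\[
x_{k+1}=f_k(x_k,w_k),\qquad z_k=h_k(x_k,v_k),
\]
where $x_1$ and all the noise terms are independent. Write $p_k(\cdot|x_{k-1})$ for the transition law and $p_k(z_k|x_k)$ for the likelihood. The record $z_{1:T}$ is fixed and has positive, finite likelihood. The target is
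\[
\bar x_T=E[\phi(x_{1:T})\,|\,z_{1:T}],
\]
where $\phi$ has values in $\mathbb R^n$. The case $\phi=x_T$ is the one in \eqref{split}.

\subsection{Particle Filter}

At time $k$, each of $m$ paths is extended independently by a proposal $q_k(\cdot|x_{1:k-1})$. The extended paths $\tilde x^i_{1:k}$ receive the incremental importance weights
\[
\alpha_k(x_{1:k})\propto\frac{p_k(x_k|x_{k-1})}{q_k(x_k|x_{1:k-1})}\,p_k(z_k|x_k),
\]
where the fraction is a Radon--Nikodym derivative. Then $m$ paths are drawn independently from them, with probabilities proportional to the weights. The choice $q_k=p_k$ is the bootstrap filter.

Let $\eta^m_k$ be the empirical measure of the paths $\tilde x^i_{1:k}$, and write $\mu g$ or $\mu(g)$ for $\int g\,d\mu$. The estimate is
\[
\hat x_T=\eta^m_T(\alpha_T\phi)/\eta^m_T(\alpha_T).
\]
If all weights vanish at some step, the filter stops and we set $\hat x_T=0$.

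\subsection{Notation}

Define
\[
Q_kg(x_{1:k})=\alpha_k(x_{1:k})\int g(x_{1:k+1})\,q_{k+1}(dx_{k+1}|x_{1:k}),\qquad Q_{k,l}=Q_k\cdots Q_{l-1},
\]
with $Q_{k,k}$ the identity. Put $\eta_1=q_1$ and $\eta_{k+1}=\eta_kQ_k$. Scaling the weights does not change the filter, so we choose the scales successively to make $\eta_k\alpha_k=1$. Then each $\eta_k$ is a probability measure, and $\pi=\alpha_T\eta_T$ is the posterior. For $k\le l\le T$ let
\[
H_{k,l}=Q_{k,l}1,\qquad H_k=H_{k,T+1}=Q_{k,T}\alpha_T,\qquad \psi_k=Q_{k,T}\big(\alpha_T(\phi-\bar x_T)\big).
\]
Thus $H_{k,k+1}=\alpha_k$, $\eta_kH_{k,l}=1$ and $\eta_k\psi_k=0$. The asymptotic covariance is
\[
\Sigma=\sum_{k=1}^T\eta_k(\psi_k\psi_k^\top).
\]
This is the matrix of \cite{LWS} once $x_T$ is centered at its conditional mean, as in \cite{CL}.

Let $\F_k$ be generated by the run up to time $k$, before the $k$th resampling, and let $\F_0$ be trivial. Given $\F_{k-1}$, the paths $\tilde x^i_{1:k}$ are i.i.d.\ with law
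\begin{equation}\label{mu}
\mu_k=\eta^m_{k-1}Q_{k-1}/\eta^m_{k-1}(\alpha_{k-1}),\qquad \mu_1=\eta_1.
\end{equation}

Coordinates are indexed by $s$. For vectors, $|v|=\max_s|v_s|$ and inequalities are coordinatewise. For random variables, $\|\cdot\|_p$ is the $L^p$ norm. We put $L=\log(en)$ and
\[
\Delta=\sup_R\Big|P\big(\sqrt m(\hat x_T-\bar x_T)\in R\big)-P\big(N(0,\Sigma)\in R\big)\Big|,
\]
where $R$ ranges over products of closed, possibly unbounded, intervals.

\section{Mathematical Analysis}

This section contains the theorem, its consequences and its proof. The lemmas and corollaries are proved in the appendix.

\subsection{Theorem Statement}

Choose any pseudometrics $\delta_k\le2$ on paths of length $k$. For a measurable real function $g$ of such paths, let $\|g\|$ be the larger of $\sup|g|$ and the Lipschitz constant of $g$. For a vector function take the maximum over coordinates. If $\delta_k=2$ for all pairs of distinct paths, then $\|g\|$ is simply the supremum norm. We assume:
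\begin{itemize}
\item[(A1)] \emph{Weights.} $\|H_{k,l}\|\le\kappa$ for all $k\le T$ and $k\le l\le T+1$, where $\kappa\ge2$.
\item[(A2)] \emph{Memory.} $\|Q_{k,l}g\|\le\beta_{l-k}\|g\|$ whenever $k\le l\le T$ and $\eta_lg=0$, where $\beta_0\ge1$ and $\sum_{j<T}\sqrt{\beta_j}\le D$.
\item[(A3)] \emph{Scale.} $\|\psi_T\|\le b$, and $\eta_T(\psi_{T,s}^2)\ge1$ for every $s$.
\end{itemize}
For the supremum norm, (A1) implies (A2) with $\beta_j=\kappa$. Forgetting is needed only to keep $D$ bounded as $T$ grows. The number $1$ in (A3) is a normalization, because rescaling coordinates does not change $\Delta$.

\medskip\noindent\textbf{Theorem:} \emph{Under (A1)--(A3), for all $m,n,T\ge1$,
\begin{equation}\label{main}
\Delta\le C\,\frac{bL^{3/2}+b^2L^{1/2}}{\sqrt m}+CT^2e^{-m/C},
\end{equation}
where $C=C_0(\kappa D)^{C_0}$ and $C_0$ is an absolute constant. If every $H_{k,l}$ is bounded below by $1/\kappa$, the last term can be omitted.}

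\medskip
Some term that grows with $T$ is unavoidable when weights can vanish, since the filter may then eventually stop. Nothing is assumed about the eigenvalues of $\Sigma$. In particular, the coordinates of $\phi$ may be linearly dependent functionals of the state, which covers polytopes with $n$ faces.

\medskip\noindent\textbf{Corollary 1 (uniformity in time):} \emph{Consider the bootstrap filter in either of the following cases.
\begin{itemize}
\item[(i)] The states lie in $[-1,1]^n$ and $\phi=x_T$. For some $\rho<1$ and all $k,x,x',w$,
\[
|f_k(x,w)-f_k(x',w)|\le\rho|x-x'|,\qquad |\log p_k(z_k|x)-\log p_k(z_k|x')|\le\lambda|x-x'|.
\]
\item[(ii)] $\phi$ is a function of $x_T$ with values in $[-1,1]^n$. For all $k,x,x'$, the transition laws satisfy $p_k(\cdot|x)\le e^\lambda p_k(\cdot|x')$ and the likelihoods satisfy $p_k(z_k|x)\le e^\lambda p_k(z_k|x')$. In this case put $\rho=0$.
\end{itemize}
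If each coordinate of $\phi$ has posterior variance at least $\sigma^2>0$, then for all $m,n,T$,
\[
\Delta\le C(\rho,\lambda,\sigma)\,\frac{(\log en)^{3/2}}{\sqrt m}.
\]}

\noindent\textbf{Corollary 2 (arbitrary dynamics):} \emph{Suppose that $\alpha_k\le K$ for all $k$ and $\eta_T(\psi_{T,s}^2)\ge1$ for all $s$.
\begin{itemize}
\item[(i)] If $|\psi_T|\le B$, then $\Delta\le C(K,T,B)(\log en)^{3/2}/\sqrt m$.
\item[(ii)] If $\gamma\ge1$ and $\pi\big(\exp\{(|\phi_s-\bar x_{T,s}|/B)^\gamma\}\big)\le2$ for all $s$, then
\[
\Delta\le C(K,T,B,\gamma)(\log enm)^{3/2+1/\gamma}/\sqrt m.
\]
\end{itemize}}

The matrix $\Sigma$ is unknown in practice and may be very large. Simultaneous confidence intervals can be formed without estimating it.

\medskip\noindent\textbf{Corollary 3 (confidence intervals):} \emph{Suppose that $\Sigma$ has a positive diagonal. Let $\hat x^{(0)},\dots,\hat x^{(2J)}$ be the estimates from $2J+1$ independent runs, and let $\hat r=\max_{1\le j\le J}|\hat x^{(2j)}-\hat x^{(2j-1)}|/\sqrt2$. Then
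\[
\Big|P\big(|\hat x^{(0)}_s-\bar x_{T,s}|\le\hat r\text{ for all }s\big)-\frac J{J+1}\Big|\le(2J+1)\Delta.
\]}

\subsection{Estimator}

We connect the PF error to its normal limit through intermediate errors. The $k$th one uses the actual particles up to time $k$ and replaces all later sampling by normal noise. This is Lindeberg's replacement method, run backward in time as in martingale normal approximation \cite{Bo}.

For a probability measure $\mu$ on paths of length $k$, let
\[
M_k(\mu)=\sqrt m\,\frac{\mu\psi_k}{\mu H_k},\qquad
V_k(\mu)=\sum_{l=k+1}^T\frac{\mu Q_{k,l}(\psi_l\psi_l^\top)}{\mu H_{k,l}},\qquad
V_k^+(\mu)=V_k(\mu)+\mu(\psi_k\psi_k^\top).
\]
Given $\F_k$, the $k$th intermediate error has law $N(M_k(\eta^m_k),V_k(\eta^m_k))$. For $k=T$ it is the actual error $\sqrt m(\hat x_T-\bar x_T)$. By \eqref{mu}, for $k\ge2$,
\begin{equation}\label{flow}
M_k(\mu_k)=M_{k-1}(\eta^m_{k-1}),\qquad V_k^+(\mu_k)=V_{k-1}(\eta^m_{k-1}),
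\end{equation}
while $M_1(\mu_1)=0$ and $V_1^+(\mu_1)=\Sigma$.

To control the denominators, let $\Omega_k$ be the event that $\eta^m_jH_{j,l}\ge1/\kappa$ for all $j\le k$ and $j\le l\le T+1$. Let $\Omega_0$ be the whole space. By \eqref{mu} and (A1),
\begin{equation}\label{low}
\mu_kH_{k,l}\ge\kappa^{-2}\quad\text{on }\Omega_{k-1}.
\end{equation}

\subsection{Proof for Theorem}

Below, $C_0$ denotes absolute constants and $C$ denotes constants bounded by $C_0(\kappa D)^{C_0}$. We use four lemmas. The first is quoted from the literature: part (i) is the bound of \cite{CCKK} (see also \cite{Opt}) with the Gaussian width bounded by $C_0\sqrt L$, and part (ii) is Nazarov's inequality \cite{Naz}.

\medskip\noindent\textbf{Lemma 1:} \emph{(i) Let $X$ be a finite sum of independent centered vectors $X^i\in\mathbb R^n$ with $|X^i|\le B$, and suppose that $\operatorname{Var}X_s\ge\sigma^2$ for all $s$. Then
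\[
\sup_a\big|P(X\le a)-P(N(0,\operatorname{Cov}X)\le a)\big|\le C_0BL^{3/2}/\sigma.
\]
(ii) If $X$ is normal with $\operatorname{Var}X_s\ge\sigma^2$ for all $s$, then $P(X\le a+\epsilon\mathbf 1)-P(X\le a)\le C_0\epsilon\sqrt L/\sigma$ for all $a$ and all $\epsilon>0$.}

\medskip
Part (i) remains true if $X$ contains an additional independent summand $N(0,S)$. To see this, replace that summand by $r^{-1/2}\sum_{j\le r}S^{1/2}\xi^j$, where the $\xi^j$ are independent vectors of fair signs. Let $r\to\infty$ at continuity points $a$, and extend to all $a$ by right-continuity.

The second lemma compares normal vectors through a coupling. Other comparison inequalities for singular covariances are in \cite{LM}.

\medskip\noindent\textbf{Lemma 2:} \emph{(i) Let $(G,U)$ be jointly normal in $\mathbb R^n\times\mathbb R^n$, with $EG=0$ and $\operatorname{Var}G_s=1$. Let $a\in\mathbb R^n$, and suppose that $\|U_s\|_2\le\min\{1/2,\ \epsilon(\sqrt L+|a_s|)\}$ for all $s$. Then
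\[
|P(G+U\le a)-P(G\le a)|\le C_0\epsilon L^{3/2}.
\]
(ii) If $(X,X')$ is jointly normal and $\operatorname{Var}X_s\ge1/16$ for all $s$, then
\[
\sup_a|P(X\le a)-P(X'\le a)|\le C_0L\max_s\|X_s-X'_s\|_2.
\]}

The third lemma is a version of the standard moment bounds for the PF \cite{DG01,DT}.

\medskip\noindent\textbf{Lemma 3:} \emph{Let $g$ have values in $\mathbb R^r$, with $\eta_kg=0$. For $\nu=\eta^m_k$ and for $\nu=\mu_k$,
\[
E\big[|\nu g|^2;\Omega_{k-1}\big]^{1/2}\le C\|g\|\sqrt{\log(er)/m}.
\]
Moreover, $P(\Omega_T^c)\le CT^2e^{-m/C}$.}

\medskip
By (A2) and (A3), $\|\psi_l\|\le b_l:=b\beta_{T-l}$. Define
\begin{equation}\label{eps}
\epsilon_k=\sum_{l=k}^Tb_l\sqrt{\beta_{l-k}},\qquad\text{so that}\quad b_k\le\epsilon_k,\quad\sum_{k=1}^T\epsilon_k\le bD^3.
\end{equation}
For covariance matrices $A,A'$, let $d(A,A')$ be the infimum of $\max_s\|X_s-X'_s\|_2$ over jointly normal $X\sim N(0,A)$ and $X'\sim N(0,A')$.

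\medskip\noindent\textbf{Lemma 4:} \emph{Let $k<T$, and let $\mu$ be a probability measure on paths of length $k$ with $\mu H_{k,l}\ge\kappa^{-2}$ for all $l$. There are a covariance matrix $S$ and, for each path $y$, a centered random vector $\zeta(y)$ with covariance $\Gamma(y)$, such that
\[
|\zeta(y)|\le C\epsilon_k,\qquad V_k(\mu)=S+\mu\Gamma.
\]
If $\hat\mu$ is the empirical measure of $m$ independent draws from $\mu$, then
\[
E\Big[d\big(V_k(\hat\mu),\,S+\hat\mu\Gamma\big);\ \min_l\hat\mu H_{k,l}\ge1/\kappa\Big]\le C\epsilon_k\sqrt{L/m}.
\]
The matrix $S$ and the law of $\zeta(y)$ depend measurably on $\mu$ and $y$.}

\medskip
We make two reductions. Replacing $\phi$ by $(\phi,-\phi)$ at most doubles $L$, so it suffices to treat the sets $\{v\le a\}$. Next, by Lemma 3,
\[
E\big[|\sqrt m(\hat x_T-\bar x_T)|;\Omega_T\big]\le Cb\sqrt L,
\]
and also $E|N(0,\Sigma)|\le Cb\sqrt L$, since $\Sigma_{ss}\le\sum_kb_k^2$. By Markov's inequality, clipping each $a_s$ so that
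\begin{equation}\label{clip}
|a|\le\sqrt m/(4\kappa)
\end{equation}
changes the two probabilities by at most $Cb\sqrt{L/m}+P(\Omega_T^c)$. We fix $a$ satisfying \eqref{clip}.

We also need lower bounds on variances. Let $\Omega'_k\subset\Omega_k$ be the event that, in addition, the diagonal of $V_j(\eta^m_j)$ is at least $1/2$ for every $j\le\min(k,T-1)$. Put $g_s=\psi_{T,s}^2-\eta_T(\psi_{T,s}^2)$, so that $\|g\|\le2b^2$. Keeping only the term $l=T$ in $V_j$ gives
\[
V_j(\eta^m_j)_{ss}\ge1-\kappa|\eta^m_jQ_{j,T}g|\quad\text{on }\Omega_j.
\]
Markov's inequality, Lemma 3 and (A2) now give
\begin{equation}\label{var}
P(\Omega_T\setminus\Omega'_T)\le C\sum_{j<T}\beta_{T-j}\,b^2\sqrt{L/m}\le Cb^2\sqrt{L/m}.
\end{equation}

Write $F(v,V)=P(N(v,V)\le a)$ and
\[
P_k=F\big(M_k(\eta^m_k),V_k(\eta^m_k)\big),\qquad P_0=F(0,\Sigma).
\]
By \eqref{flow}, on $\Omega'_{k-1}$ we have $P_{k-1}=F(M_k(\mu_k),V^+_k(\mu_k))$, and the diagonal of $V_k^+(\mu_k)$ is at least $1/2$.

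\subsubsection{Conditional Distribution}

For each $k$ we construct an $\F_k$-measurable variable $\tilde P_k\in[0,1]$, defined on $\Omega'_{k-1}$, such that
\begin{equation}\label{step}
E\big[|P_k-\tilde P_k|;\Omega'_k\big]+E\big[|E(\tilde P_k|\F_{k-1})-P_{k-1}|;\Omega'_{k-1}\big]\le C\epsilon_kL^{3/2}/\sqrt m.
\end{equation}
Abbreviate $\mu=\mu_k$, $\hat\mu=\eta^m_k$, $\psi=\psi_k$ and $H=H_k$.

\medskip\noindent\emph{Case $k<T$.} By \eqref{low}, Lemma 4 applies to $\mu$. Given $\F_k$, let $\zeta^1,\dots,\zeta^m$ and $Z\sim N(0,S)$ be independent, with $\zeta^i$ distributed as $\zeta(\tilde x^i_{1:k})$. Put
\[
X=Z+\frac1{\sqrt m}\sum_{i=1}^m\big(\psi(\tilde x^i_{1:k})-\mu\psi+\zeta^i\big),\qquad
\tilde P_k=P\big(M_k(\mu)+X\le a\,\big|\,\F_k\big).
\]
We apply Lemma 1 to $X$ twice, under two different conditionings.

First condition on $\F_k$ and work on $\Omega'_k$. Then $M_k(\mu)+X$ has covariance $S+\hat\mu\Gamma$ and mean $M_k(\hat\mu)-r_k$, where
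\[
r_k=\sqrt m\,\hat\mu\psi\Big(\frac1{\hat\mu H}-1\Big)-\sqrt m\,\mu\psi\Big(\frac1{\mu H}-1\Big).
\]
Let $d_k=d(V_k(\hat\mu),S+\hat\mu\Gamma)$. If $d_k\le1/4$, the diagonal of $S+\hat\mu\Gamma$ is at least $(2^{-1/2}-1/4)^2>1/16$. Lemma 1(i), for the summands $\zeta^i/\sqrt m$ and $Z$, and then Lemma 2(ii) give
\[
|P_k-\tilde P_k|\le C\epsilon_kL^{3/2}/\sqrt m+C_0L(|r_k|+d_k).
\]
This inequality is trivial if $d_k>1/4$. Apply Lemma 3 to $\psi$ and to the scalar function $H-1$. With \eqref{low} and the Cauchy--Schwarz inequality, it gives $E[|r_k|;\Omega'_k]\le Cb_k\sqrt{L/m}$. Lemma 4 gives $E[d_k;\Omega'_k]\le C\epsilon_k\sqrt{L/m}$. This bounds the first term of \eqref{step}.

Next condition only on $\F_{k-1}$ and work on $\Omega'_{k-1}$. The $m$ summands of $X$ are now i.i.d., centered, independent of $Z$, and bounded by $C\epsilon_k/\sqrt m$. Since $\zeta^i$ is centered given its particle,
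\[
\operatorname{Cov}(X|\F_{k-1})=S+\mu\Gamma+\operatorname{Cov}_\mu\psi=V_k^+(\mu)-(\mu\psi)(\mu\psi)^\top.
\]
If $|\mu\psi|\le1/2$, its diagonal is at least $1/4$ and Lemma 1(i) applies. Adding an independent standard normal multiple of $\mu\psi$ turns this covariance into $V_k^+(\mu)$. Hence, by Lemma 2(ii),
\[
|E(\tilde P_k|\F_{k-1})-P_{k-1}|\le C\epsilon_kL^{3/2}/\sqrt m+C_0L|\mu\psi|.
\]
This is trivial if $|\mu\psi|>1/2$. Taking expectations with Lemma 3 proves \eqref{step}.

\medskip\noindent\emph{Case $k=T$.} No later normal noise is available to absorb a remainder such as $r_k$. We clear the denominator instead, as in Fieller's classical treatment of ratios. Let $\tilde P_T$ be the indicator of the event
\[
\sqrt m(\hat\mu-\mu)\big(\psi-aH/\sqrt m\big)\le t,\qquad t:=a\,\mu H-\sqrt m\,\mu\psi.
\]
This event is $\{\sqrt m\,\hat\mu\psi\le a\,\hat\mu H\}$, so $\tilde P_T=P_T$ on $\Omega'_T$.

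Condition on $\F_{T-1}$, work on $\Omega'_{T-1}$, and suppose first that $|\mu\psi|\le1/2$. Let $(G,\xi)$ be centered normal with the covariance of $(\psi,H)$ under $\mu$. Then $\sigma_s:=\|G_s\|_2\ge1/2$. By \eqref{clip},
\[
\|a_s\xi/\sqrt m\|_2\le\kappa|a_s|/\sqrt m\le1/4\le\sigma_s/2,\qquad |\psi-aH/\sqrt m|\le b+1/4.
\]
Since $b\ge1$, Lemma 1(i) shows that $E(\tilde P_T|\F_{T-1})$ is within $C_0bL^{3/2}/\sqrt m$ of $P(G-a\xi/\sqrt m\le t)$.

By \eqref{low}, $|a_s|\le\kappa^2(|t_s|+\sqrt m|\mu\psi|)$. After dividing coordinate $s$ by $\sigma_s$, we may therefore apply Lemma 2(i) with thresholds $t_s/\sigma_s$ and $\epsilon=2\kappa^3(m^{-1/2}+|\mu\psi|L^{-1/2})$. It gives
\[
|P(G-a\xi/\sqrt m\le t)-P(G\le t)|\le CL^{3/2}/\sqrt m+CL|\mu\psi|.
\]
Finally, with an independent standard normal $\xi'$,
\[
P(G\le t)=P\big(M_T(\mu)+G/\mu H\le a\big),\qquad P_{T-1}=P\big(M_T(\mu)+G+\xi'\mu\psi\le a\big).
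\]
Comparing these two probabilities by Lemma 2(ii), we obtain
\[
|E(\tilde P_T|\F_{T-1})-P_{T-1}|\le CbL^{3/2}/\sqrt m+CL\big(|\mu\psi|+b|\mu H-1|\big).
\]
Again this is trivial if $|\mu\psi|>1/2$. Lemma 3 and $b\le\epsilon_T$ prove \eqref{step}.

\subsubsection{Unconditional Distribution}

Since $0\le\tilde P_k\le1$ and $\Omega'_k\subset\Omega'_{k-1}\in\F_{k-1}$, inequality \eqref{step} implies
\[
\big|E[P_k;\Omega'_k]-E[P_{k-1};\Omega'_{k-1}]\big|\le C\epsilon_kL^{3/2}/\sqrt m+P(\Omega'_{k-1}\setminus\Omega'_k).
\]
On $\Omega'_T$, the variable $P_T$ is the indicator of $\{\sqrt m(\hat x_T-\bar x_T)\le a\}$. Summing over $k$ and using \eqref{eps},
\[
\big|P\big(\sqrt m(\hat x_T-\bar x_T)\le a\big)-P(N(0,\Sigma)\le a)\big|\le CbL^{3/2}/\sqrt m+2\big(1-P(\Omega'_T)\big).
\]
Together with \eqref{var}, the clipping error and Lemma 3, this proves \eqref{main}. If every $H_{k,l}\ge1/\kappa$, then $P(\Omega_T^c)=0$ and the last term of \eqref{main} does not arise. \hfill$\square$

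\section{Example Study}

We treat the examples analytically, using the bootstrap filter throughout.

\subsection{Nonlinear and Non-Gaussian}

Consider a network of $n$ units observed by $r$ sensors,
\[
x_{k+1}=\tanh(Ax_k+w_k),\qquad z_k=Bx_k+v_k,\qquad x_1\in[-1,1]^n,
\]
with $\tanh$ applied coordinatewise. Suppose that the absolute row sums of $A$ are at most $\rho<1$ and those of $B$ are at most $1$. Let $v_k$ have independent standard Laplace components. Let the components of $w_k$ have a common nondegenerate law, with any dependence among them.

Corollary 1(i) holds with $\lambda=r$ for every measurement record. For $T\ge2$, the posterior is at least $e^{-2r}$ times the predictive law, so each posterior variance is at least $e^{-2r}\min_{|u|\le1}\operatorname{Var}\tanh(u+w_{1,1})>0$. Hence
\[
\sup_{T\ge2}\ \sup_{z_{1:T}}\Delta\le C(\log en)^{3/2}/\sqrt m,
\]
with $C$ independent of $n$. The noise may be discrete, in which case transitions from different states can be mutually singular. By Corollary 3, 39 runs give simultaneous $95\%$ intervals for all $n$ conditional means, with a coverage error of the same order.

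\subsection{Linear and Stochastic Volatility Models}

Two models were tested by simulation in \cite{LWS}. The first is linear with uniform noises. Its likelihood is bounded, and its state at time $T$ is bounded if the initial state is. The second is a stochastic volatility model, with likelihood proportional to $\prod_j\exp(-x_j/2-z_j^2e^{-x_j}/2)$. If no measurement has a zero component, this function and its product with any $x_s$ are bounded. After rescaling coordinates, Corollary 2(i) gives $\Delta=O(m^{-1/2})$ in both models.

\subsection{Optimality of the Rate}

We use the skewness obstruction known for independent sums \cite{FK}. Let all $x_{k,s}$ be i.i.d.\ in $[-1,1]$, with mean zero, variance $\sigma^2$ and skewness $\gamma_3>0$. Let the measurements be independent of the states. Corollary 1 applies with $\rho=\lambda=0$. For every $T$, the estimate is an average of $m$ independent vectors and $\Sigma=\sigma^2I$.

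Let $n\to\infty$ with $L^3/m\to0$. Choose $t$ with $P(N(0,1)>t)=1/n$, so that $t\sim\sqrt{2L}$. Cram\'er's moderate deviation theorem \cite[Ch.~VIII]{Pe} gives
\[
nP(\sqrt m\,\hat x_{T,1}>\sigma t)=\exp\Big\{\frac{\gamma_3t^3}{6\sqrt m}+O\Big(\frac{t^4}m\Big)\Big\}\Big(1+O\Big(\frac t{\sqrt m}\Big)\Big)=1+(1+o(1))\frac{\gamma_3t^3}{6\sqrt m}.
\]
The coordinates are independent, so the rectangle $(-\infty,\sigma t]^n$ shows that
\[
\Delta\ge(1+o(1))\,\frac{\gamma_3}{6e}\,\frac{(2L)^{3/2}}{\sqrt m}.
\]
Thus the rate in Corollary 1 is optimal in both $m$ and $n$.

\section{CONCLUSIONS AND DISCUSSION}

Under bounded weights, bounded states and forgetting, the first term of \eqref{split} is approximately normal over rectangles at the same worst-case rate as an average of independent vectors. This holds in every dimension and at every time.

Our hypotheses are stronger than the finiteness of $\Sigma$ used in \cite{LWS}, which alone gives no rate even for $T=1$. The theorem does not remove the collapse of the weights that occurs when many components are measured informatively \cite{BBL}, since $\kappa$ can then grow exponentially with $n$. It shows that the size of the state by itself costs only a logarithm. Two questions remain open here: uniformity in time for unbounded states, and a joint approximation of the errors at all times $1,\dots,T$.

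\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Lemma 2}

\emph{Proof:} (i) Let $\xi$ be an independent standard normal vector. For $0<\tau\le1/2$ and $0\le t\le1$ put $X=G+tU+\tau\xi$. Each $X_s$ has standard deviation in $[1/2,2]$ and $|EX_s|\le1/2$. Its density therefore satisfies
\[
f_s(a_s)\le\exp\{-(a_s-EX_s)^2/8\}\le1.
\]
Let $B_s=\{X_j\le a_j\text{ for all }j\ne s\}$, and put $\theta_s=P(B_s|X_s=a_s)$ and $c_s=f_s(a_s)\theta_s$. Given $(G,U)$, the probability of $\{X\le a\}$ is a product of normal distribution functions. Differentiating this product under the expectation gives
\[
\frac{\partial}{\partial a_s}P(X\le a)=c_s,\qquad
\frac{\partial}{\partial t}P(X\le a)=-\sum_sf_s(a_s)\,E[U_s;B_s\,|\,X_s=a_s].
\]
By Lemma 1(ii), $\sum_sc_s\le C_0\sqrt L$.

Given $X_s=a_s$, the variable $U_s$ is normal. Its standard deviation is at most $\|U_s\|_2$, and its mean is at most $2(1+|a_s|)\|U_s\|_2$ in absolute value. The integral of $|N(0,1)|$ over an event of probability $\theta$ is at most $C_0\theta\sqrt{\log(e/\theta)}$. Put $\ell_s=\log(e/c_s)$. The density bound gives
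\[
1+|a_s|+\sqrt{\log(e/\theta_s)}\le C_0\sqrt{\ell_s}.
\]
Hence
\[
\Big|\frac{\partial}{\partial t}P(X\le a)\Big|\le C_0\sum_sc_s\|U_s\|_2\sqrt{\ell_s}\le C_0\epsilon\sum_sc_s(L+\ell_s).
\]
If $c_s\ge1/n$, then $\ell_s\le L$. Otherwise $c_s\ell_s\le L/n$, because $c\log(e/c)$ increases on $(0,1]$. The derivative is thus at most $C_0\epsilon L^{3/2}$ in absolute value. Integrate over $t$ and let $\tau\to0$. The limit is valid because all coordinates of $G$ and $G+U$ have continuous laws.

(ii) Let $u=\max_s\|X_s-X'_s\|_2$. The claim is trivial if $u>1/8$. Otherwise standardize the coordinates of $X$ and apply (i) with $\epsilon=4u/\sqrt L$. \hfill$\square$

\subsection{Lemma 3}

\emph{Proof:} Let $g$ first be scalar. For $j\le k$ put $g_j=Q_{j,k}g$ and $A_j=\eta^m_jg_j/\eta^m_jH_{j,k}$, and put $A_0=0$. By \eqref{mu}, $A_{j-1}=\mu_jg_j/\mu_jH_{j,k}$. Thus $A_k=\eta^m_kg$, $A_{k-1}=\mu_kg$, and
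\[
A_j-A_{j-1}=\frac{(\eta^m_j-\mu_j)(g_j-A_{j-1}H_{j,k})}{\eta^m_jH_{j,k}}.
\]
On $\Omega_{k-1}$ every denominator is at least $1/\kappa$; for $j=k$ it equals $1$. On $\Omega_{j-1}$, the function in the numerator is determined by $\F_{j-1}$ and is bounded by $(1+\kappa^3)\beta_{k-j}\|g\|$, by (A2) and \eqref{low}.

Apply Hoeffding's inequality given $\F_{j-1}$ and sum over $j$, using $\sum_j\beta_j\le D^2$. For both choices of $\nu$ and all $p\ge2$,
\[
\|1_{\Omega_{k-1}}\nu g\|_p\le C\|g\|\sqrt{p/m}.
\]
For vector $g$, take $p=2\log(er)$ and use $|v|^p\le\sum_s|v_s|^p$. This proves the first claim.

Now take $g=H_{k,l}-1$. Markov's inequality with $p$ a small multiple of $m$ gives
\[
P\big(\Omega_{k-1},\ \eta^m_kH_{k,l}<1/2\big)\le Ce^{-m/C}.
\]
Since $1/\kappa\le1/2$, summing over the at most $T^2$ pairs $k<l$ proves the second claim. \hfill$\square$

\subsection{Lemma 4}

\emph{Proof:} We use two properties of $d$. Adding independent couplings shows that $d(A+B,A'+B')\le d(A,A')+d(B,B')$. If $A$ and $A'$ are the Gram matrices of vectors $(u_s)$ and $(u'_s)$ in one Hilbert space, an isonormal process shows that $d(A,A')\le\max_s\|u_s-u'_s\|$.

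By the first property, it suffices to treat one term $l$ of $V_k$, with $\epsilon=b_l\sqrt{\beta_{l-k}}$ in place of $\epsilon_k$. The matrices are then added over $l$, and so are independent copies of the noises. Write $H=H_{k,l}$.

\emph{Step 1: a common coupling.} Let $\nu$ be the law of $\psi_l$ under $\eta_l$. Let $\nu_y$ be its law under $Q_{k,l}(y,\cdot)/H(y)$, with $\nu_y=\nu$ if $H(y)=0$. If $f$ is $1$-Lipschitz on $(\mathbb R^n,|\cdot|)$, then $\|f\circ\psi_l-\nu f\|\le2b_l$. By (A2) and Kantorovich duality,
\[
H(y)\,W_1(\nu_y,\nu)\le2b_l\beta_{l-k},
\]
where $W_1$ is the Wasserstein distance for $|\cdot|$.

Optimal couplings can be chosen measurably in $y$ \cite[Cor.~5.22]{Vi}. Disintegrate them with respect to $\nu$, and realize the conditional laws with one additional uniform variable. This gives, on one auxiliary probability space with law $P'$ and expectation $E'$, a vector $Y\sim\nu$ and jointly measurable vectors $Y_y\sim\nu_y$, each optimally coupled with $Y$. Since $|Y_y-Y|\le2b_l$,
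\[
H(y)\,E'|Y_y-Y|^2\le4\epsilon^2.
\]

\emph{Step 2: splitting the covariance.} Define
\[
\bar Y=\frac1{\mu H}\int H(y)Y_y\,\mu(dy),\qquad u_y=Y_y-\bar Y,
\]
\[
S=E'[\bar Y\bar Y^\top],\qquad\Gamma(y)=\frac{H(y)}{\mu H}E'[u_yu_y^\top].
\]
Because $\int H(y)u_y\,\mu(dy)=0$, we have $S+\mu\Gamma=\mu Q_{k,l}(\psi_l\psi_l^\top)/\mu H$. Jensen's inequality gives $E'|\bar Y-Y|^2\le4\kappa^2\epsilon^2$. Therefore
\begin{equation}\label{small}
H(y)\,E'|u_y|^2\le C\epsilon^2.
\end{equation}

\emph{Step 3: bounded noise.} Put $r_y^2=H(y)E'|u_y|^2/\mu H\le C\epsilon^2$. If $r_y=0$, let $\zeta(y)=0$. Otherwise draw $u_y$ under the law with density $|u_y|^2/E'|u_y|^2$ relative to $P'$, and set
\[
\zeta(y)=\pm\,r_y\,u_y/|u_y|
\]
with an independent fair sign. This vector is centered, satisfies $|\zeta(y)|=r_y\le C\epsilon$, and has covariance exactly $\Gamma(y)$. All these objects are measurable in $\mu$ and $y$ by their formulas.

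\emph{Step 4: the empirical covariance.} Suppose that $\hat\mu H\ge1/\kappa$. Put $\tilde\mu=H\hat\mu/\hat\mu H$, $\bar u=\int u_y\,\tilde\mu(dy)$ and $\theta=\hat\mu H/\mu H$. In the Hilbert space $L^2(P')\oplus L^2(\tilde\mu\otimes P')$ consider the two families
\[
(\bar Y_s+\bar u_s)\oplus(u_{\cdot,s}-\bar u_s)\qquad\text{and}\qquad\bar Y_s\oplus\sqrt\theta\,u_{\cdot,s},\qquad s=1,\dots,n.
\]
The Gram matrix of the first is $\int E'[Y_yY_y^\top]\,\tilde\mu(dy)$, which is the $l$th term of $V_k(\hat\mu)$. The Gram matrix of the second is $S+\hat\mu\Gamma$. By \eqref{small} and $|\sqrt\theta-1|\le|\theta-1|$, the distance $d$ between these matrices is at most
\[
2\kappa\max_sN_s+C\epsilon|\theta-1|,\qquad N_s=\Big\|\int H(y)u_{y,s}\,\hat\mu(dy)\Big\|_{L^2(P')}.
\]
We have $E|\theta-1|\le\kappa^3/\sqrt m$. Also, $N_s$ is the norm of an average of $m$ independent centered vectors in a Hilbert space, each of norm at most $C\epsilon$ by \eqref{small}. Thus $EN_s\le C\epsilon/\sqrt m$, and the bounded differences inequality gives
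\[
P(N_s>EN_s+t)\le\exp\{-mt^2/(C\epsilon^2)\}.
\]
Hence $E\max_sN_s\le C\epsilon\sqrt{L/m}$, which completes the proof. \hfill$\square$

\subsection{Corollary 1}

\emph{Proof:} We use a coupling argument for log-Lipschitz functions that is standard for transfer operators \cite{KKM}. Take $\delta_k=|x_k-x'_k|$ in case (i) and $\delta_k=2\cdot1_{\{x_k\ne x'_k\}}$ in case (ii). Let $\mathcal K_c$ consist of the positive functions whose logarithm is $c$-Lipschitz. In both cases $Q_k\mathcal K_c\subset\mathcal K_{\lambda+\rho c}$. Fix $c=(\lambda+2)/(1-\rho)$, so that $Q_k\mathcal K_c\subset\mathcal K_{c-1}$.

A member of $\mathcal K_c$ with mean $1$ lies between $e^{-2c}$ and $e^{2c}$, and has norm at most $\kappa:=ce^{2c}$. Every $H_{k,l}$ is such a function. So (A1) holds and $H_{k,l}\ge1/\kappa$.

Let $\tau=e^{-2c}/c$. For $u\ge e^{-2c}$, the derivative of $\log(u-\tau)$ with respect to $\log u$ is at most $c/(c-1)$. Hence, if $g\in\mathcal K_c$ and $\eta_{k+1}g=1$, then
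\[
Q_kg=\tau+(1-\tau)\tilde g,\qquad\text{with }\tilde g\in\mathcal K_c\text{ and }\eta_k\tilde g=1.
\]
Thus $Q_k$ maps a difference of two such functions to $1-\tau$ times a difference of the same kind. If $\|g\|\le1$ and $\eta_lg=0$, then $g/2=(1+g/2)-1$ is such a difference. This proves (A2) with $\beta_j=4\kappa(1-\tau)^j$, so $D$ depends only on $\rho$ and $\lambda$.

Finally, $\|\psi_T\|\le3\kappa$ and $\eta_T(\psi_{T,s}^2)=\pi(\alpha_T(\phi_s-\bar x_{T,s})^2)\ge\sigma^2/\kappa$. Apply the theorem to $\sqrt\kappa\,\phi/\sigma$. \hfill$\square$

\subsection{Corollary 2}

\emph{Proof:} Here constants may depend on $K,T,B,\gamma$. With the supremum norm, (A1) and (A2) hold with $\kappa=\max(2,K^T)$ and $\beta_j=\kappa$. Since $T^2e^{-m/C}\le C/\sqrt m$, part (i) follows.

For (ii), we may assume that $\bar x_T=0$, because a shift of $\phi$ changes the error only outside $\Omega_T$. We may also assume that $m$ exceeds a constant. Let $\ell=\log(enm)$, and obtain $\phi'$ by clipping each coordinate of $\phi$ at $\pm B(8\ell)^{1/\gamma}$. Primes denote quantities defined from $\phi'$. The tail assumption and the Cauchy--Schwarz inequality give
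\[
\pi(|\phi-\phi'|^2)\le Cne^{-4\ell}\le Cm^{-4}.
\]
Since $\eta_k((Q_{k,T}g)^2)\le\kappa\,\eta_T(g^2)$, we have $\eta_k((\psi_{k,s}-\psi'_{k,s})^2)\le Cm^{-4}$ for all $k,s$. Hence $d(\Sigma,\Sigma')\le Cm^{-2}$, and $2\phi'$ satisfies (A3) with $b\le C\ell^{1/\gamma}$. As $\gamma\ge1$, the theorem gives $\Delta'\le C\ell^{3/2+1/\gamma}/\sqrt m$.

For $g\ge0$, iterating \eqref{mu} gives $E[\eta^m_Tg;\Omega_{T-1}]\le\kappa^{T-1}\eta_Tg$. Take $g=\alpha_T|\phi-\phi'|$. The scaled errors $W=\sqrt m(\hat x_T-\bar x_T)$ and $W'$ then satisfy $E[|W-W'|;\Omega_T]\le Cm^{-3/2}$. Therefore $P(|W-W'|>1/m)\le C/\sqrt m$.

As before, it suffices to treat the sets $\{v\le a\}$. Up to an error $C/\sqrt m$, the probability $P(W\le a)$ lies between $P(W'\le a-m^{-1}\mathbf 1)$ and $P(W'\le a+m^{-1}\mathbf 1)$. By Lemma 2(ii), both are within $\Delta'+CL/m$ of $P(N(0,\Sigma)\le a)$. \hfill$\square$

\subsection{Corollary 3}

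\emph{Proof:} We use the rank argument of Monte Carlo tests \cite{Dw}. Let $G\sim N(0,\Sigma)$. The law of $|G|$ is continuous. Put
\[
U_0=\sqrt m\,|\hat x^{(0)}-\bar x_T|,\qquad U_j=\sqrt{m/2}\,|\hat x^{(2j)}-\hat x^{(2j-1)}|.
\]
The distribution function of $U_0$ is within $\Delta$ of that of $|G|$. Rectangles are preserved by shifts and reflections, so the two errors in $U_j$ can be replaced by independent copies of $G$ one at a time. Hence the distribution function of $U_j$ is within $2\Delta$ of that of $|G|$.

The variables $U_0,\dots,U_J$ are independent. With the others fixed, the event $\{U_0\le\max_{j\ge1}U_j\}$ restricts each of them to a half-line or not at all. Replacing them successively by independent copies of $|G|$ therefore changes its probability by at most $(2J+1)\Delta$. After the replacement, the probability is $J/(J+1)$ by symmetry. \hfill$\square$

\end{document}
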